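# A Short Proof of the Greedy Guarantee under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the greedy algorithm for SCSK-C, the problem of maximizing a monotone submodular function under a submodular budget and a cardinality bound. Padmanabhan, Zhu, Basu and Pavan proved that its output has value at least $(1-1/e)\mathrm{OPT}-A$, where $A$ is an explicit, efficiently computable error. Their proof, like the standard analysis of inexact greedy steps, carries error terms through a recurrence. We give a proof in which the recurrence has no error terms. The greedy value plus $A$ is a single sum of marginal gains, and this sum obeys the classical greedy inequality. The same sum also yields their early-stopping bound and, after one truncation, their curvature bound without linear programming.

## 1 INTRODUCTION

Let $V$ be a finite nonempty set. For $f:2^V\to\mathbb R$, write $f(v|S)=f(S\cup\{v\})-f(S)$. The function $f$ is *monotone* if all these gains are non-negative, and *submodular* if $f(v|S)\ge f(v|T)$ whenever $S\subseteq T$ and $v\notin T$. Throughout, $f$ and $g$ are non-negative and submodular, $f$ is monotone, and $k\ge1$ is an integer.

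**SCSK-C and DIFF-C.** In SCSK-C we are given a budget $\theta\ge 0$ and wish to maximize $f(S)$ subject to $g(S)\le\theta$ and $|S|\le k$. We denote the optimal value by $OPT_{k,\theta}$. In DIFF-C we wish to maximize $h=f-g$ subject to $|S|\le k$. The main theorem of Padmanabhan et al. [2023, Theorem 1] bounds the greedy value for SCSK-C from below by $(1-1/e)OPT_{k,\theta}-A$. Their guarantee for DIFF-C rests on this bound.

**Our Contributions.** We prove their theorem with the same factor and the same $A$. The idea is to analyze $f(X)+A$ instead of the value $f(X)$ of the output. The gains subtracted in $A$ are exactly the gains that the algorithm collects after its first round, so they cancel. The sum that remains can be analyzed as if there were no budget.

We also state explicitly a hypothesis on $g$ that the original proof uses, and show that the theorem is false without it (Section 2). The proof of the main theorem is in Section 3. Sections 3.2 and 4 recover the companion guarantees and are not needed for that proof.

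**Prior and Related Work.** The argument that each greedy step closes a $1/k$ fraction of the remaining gap is due to Nemhauser et al. [1978]. Chakrabarty and Cote [2023] give a dual-fitting version of it. Streeter and Golovin [2008] allow an additive error in every greedy step and unroll the resulting recurrence. Padmanabhan et al. [2023] solve a recurrence of the same kind. We use their key observation, that doubling the budget makes every optimal element available in every round. Absorbing error terms into the unknown is a familiar device for recurrences. What we add is that here the new unknown is simply a sum of gains, so the perturbed recurrence need not be formed at all.

The curvature bound for the exact greedy algorithm is due to Conforti and Cornuéjols [1984]. They compare linear programs indexed by the rounds in which an optimal element is chosen, and Bian et al. [2017] follow the same route. Klimm and Knaack [2022] use a backward induction in the more general knapsack setting. Our truncation replaces this part of the analysis.

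## 2 THE HYPOTHESIS ON THE COST FUNCTION

Call a set $O$ *admissible* if $|O|\le k$ and $g(\{o\})\le\theta$ for every $o\in O$. When $g$ is monotone, every feasible set is admissible.

Padmanabhan et al. [2023] do not list monotonicity of $g$ among their assumptions. Their proof does, however, infer that the optimal set is admissible from the fact that it is feasible. No proof can do without an assumption of this kind.

**OBSERVATION 1.** *If no optimal set is admissible, the greedy value can be less than $(1-1/e)OPT_{k,\theta}-A$, where $A$ is the error defined in Theorem 1 below.*

*Proof.* Take $V=\{a,b,u,v\}$, $k=2$ and $\theta=1$. Let $f$ be modular with respective weights $10,10,1,1$. Let $g(S)=3$ if $S$ contains exactly one of $a,b$, and $g(S)=0$ otherwise. This is a cut function, so it is submodular. In no round can $a$ or $b$ be added, even with budget $2\theta$. The greedy algorithm therefore returns $\{u,v\}$, of value $2$, and $A=0$. But $\{a,b\}$ is feasible and has value $20$. □

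We therefore compare the algorithm with an arbitrary admissible set. This covers every instance to which the original argument applies, whether or not $g$ is monotone.

## 3 THE GREEDY GUARANTEE FOR SCSK-C

Following Padmanabhan et al. [2023], define the *maximum constrained gain*

$$\mathrm{MCG}(S,\gamma)=\max\{f(v|S): v\in V,\ g(S\cup\{v\})\le\gamma\},$$

where an empty maximum is $0$. The greedy algorithm starts from $X_0=\emptyset$. In round $i=0,\dots,k-1$, it forms $X_{i+1}$ by adding to $X_i$ an element that attains $\mathrm{MCG}(X_i,\theta)$. If there is no candidate, then $X_{i+1}=X_i$.

**THEOREM 1.** *For every admissible set $O$,*

$$f(X_k)\ge(1-1/e)f(O)-A,\qquad\text{where}\quad A=\sum_{i=1}^{k-1}\bigl[\mathrm{MCG}(X_i,2\theta)-\mathrm{MCG}(X_i,\theta)\bigr].$$

*In particular, $f(X_k)\ge(1-1/e)OPT_{k,\theta}-A$ whenever some optimal set is admissible, as is always the case for monotone $g$.*

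*Proof.* Put $m_0=\mathrm{MCG}(\emptyset,\theta)$ and $m_i=\mathrm{MCG}(X_i,2\theta)$ for $i\ge1$, and let

$$F_i=f(\emptyset)+m_0+\dots+m_{i-1}.$$

The value $f(X_i)$ is the same sum with $\theta$ in place of $2\theta$. Hence $f(X_i)\le F_i$ and $F_k=f(X_k)+A$.

Every $o\in O$ is a candidate in the maximum that defines $m_i$. This is immediate if $X_i=\emptyset$, and otherwise $g(X_i\cup\{o\})\le g(X_i)+g(\{o\})\le2\theta$. By monotonicity and submodularity of $f$,

$$f(O)\le f(O\cup X_i)\le f(X_i)+|O\setminus X_i|\,m_i\le F_i+km_i. \tag{1}$$

Since $F_{i+1}=F_i+m_i$, this gives $f(O)-F_{i+1}\le(1-1/k)\bigl(f(O)-F_i\bigr)$. As $F_0\ge0$, we conclude that $f(O)-F_k\le(1-1/k)^kf(O)\le f(O)/e$. □

### 3.1 ADDITIVE ERROR: COMPUTATION AND COMPARISON

**Computation.** Each $m_i$ is found in one pass over $V$. Thus $F_k$, and with it $A=F_k-f(X_k)$, takes $O(k|V|)$ evaluations of $f$ and $g$.

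**Comparison.** The original proof builds auxiliary sets $X'_{i+1}$ and bounds their gap to the optimum. It converts that bound into a recurrence for $X_{i+1}$ with an error term, solves the recurrence in a separate claim, and treats the first round by a further estimate. The proof above has no auxiliary sets, conversion, separate claim or first-round estimate. It also avoids the step of the inexact greedy analysis in which the errors are propagated through the later rounds and then bounded.

For $g\equiv0$ we have $A=0$, and Theorem 1 is the theorem of Nemhauser et al. [1978]. Any proof of Theorem 1 therefore proves that result. Ours adds to its textbook proof only the comparison of $F_i$ with $f(X_i)$ and one use of the subadditivity of $g$.

### 3.2 EXTENSIONS

**Early stopping.** Applying the contraction $\ell$ times instead of $k$ times gives, for $1\le\ell\le k$,

$$f(X_\ell)+\sum_{i=1}^{\ell-1}\bigl[\mathrm{MCG}(X_i,2\theta)-\mathrm{MCG}(X_i,\theta)\bigr]=F_\ell\ge\bigl(1-(1-1/k)^\ell\bigr)f(O). \tag{2}$$

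This is Theorem 4 of Padmanabhan et al. [2023].

**Curvature.** Suppose that $f\not\equiv0$, and let

$$c=1-\min_{x:\,f(\{x\})>0}\frac{f(x|V\setminus\{x\})}{f(\{x\})},\qquad \varphi=\frac1k\sum_{j=0}^{k-1}\Bigl(1-\frac ck\Bigr)^j .$$

Then $c,\varphi\in[0,1]$, and $\varphi=\frac1c\bigl(1-(1-c/k)^k\bigr)$ when $c>0$. By submodularity, $f(x|S)\ge(1-c)f(x|T)$ for all sets $S,T$ and all $x\notin S$. The next statement gives Theorem 3 of Padmanabhan et al. [2023].

**THEOREM 2.** *For every admissible set $O$, we have $f(X_k)\ge\varphi f(O)-A$.*

*Proof.* The case $c=1$ is (2), so assume $c<1$. Let $d_j=f(X_{j+1})-f(X_j)$, so that $d_j\le m_j$. Let $H_i$ be the set of rounds $j<i$ that add a new element of $O$. Every other round $j<i$ satisfies $f(O\cup X_{j+1})-f(O\cup X_j)\ge(1-c)d_j$. Together with (1), this gives, for $0\le i<k$,

$$f(O)+(1-c)\sum_{j<i,\ j\notin H_i}d_j\ \le\ f(O\cup X_i)\ \le\ f(\emptyset)+\sum_{j<i}d_j+(k-|H_i|)m_i .$$

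Put $P=f(O)-f(\emptyset)$. Collecting the $d_j$ on the right and then using $d_j\le m_j$, we obtain

$$P\le c\sum_{j<i}m_j+(1-c)\sum_{j\in H_i}m_j+(k-|H_i|)m_i. \tag{3}$$

These are the inequalities of Conforti and Cornuéjols [1984], with the $m_j$ in place of the greedy gains.

We now remove $H_i$ by truncating the gains. Define

$$\tau=\frac{\min_{i<k}m_i}{1-c},\qquad b_j=\min\{m_j,\tau\},\qquad B_i=\sum_{j<i}b_j,\qquad E=\sum_{j<k}(m_j-b_j).$$

Each $m_j$ has total coefficient at most $1$ in the two sums of (3). Replacing every $m_j$ by $b_j$ in these sums therefore lowers the right side by at most $E$. Since $(1-c)b_j\le m_i$, it follows that

$$P-E\le cB_i+km_i\qquad(0\le i<k). \tag{4}$$

At an index where $m_i$ is smallest, (4) gives $P-E\le ck\tau+k(1-c)\tau=k\tau$. Hence (4) remains true for every $i$ when $m_i$ is replaced by $b_i=\min\{m_i,\tau\}$. Equivalently,

$$B_{i+1}\ge(1-c/k)B_i+(P-E)/k.$$

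As $B_0=0$, we get $B_k\ge\varphi(P-E)$. Finally, since $\varphi\le1$,

$$f(X_k)+A=F_k=f(\emptyset)+E+B_k\ge\varphi\bigl(f(\emptyset)+E\bigr)+\varphi(P-E)=\varphi f(O).\qquad\square$$

## 4 CONSEQUENCE FOR DIFF-C

For completeness we derive Theorem 6 of Padmanabhan et al. [2023], using their reduction. Let $g$ be monotone, and put $\alpha=1-1/e$ and $\lambda=\lceil k\max_v g(\{v\})\rceil$. Run the greedy algorithm with each budget $t=0,1,\dots,\lambda$, obtaining a set $G_t$ and an error $A(t)$. Let $G$ maximize $h$ among $\emptyset,G_0,\dots,G_\lambda$. These runs determine the quantities

$$U=\max_t\frac{f(G_t)+A(t)}{\alpha}-h(G),\qquad A^*=\max_{0\le t\le\min\{\lambda,\lceil U\rceil\}}\bigl(A(t)+t/e\bigr).$$

**THEOREM 3.** *Let $O$ be optimal for DIFF-C. If $g$ is integer-valued, then $h(G)\ge(1-1/e)h(O)-A^*$. In general, the bound holds with $A^*+1$ in place of $A^*$.*

*Proof.* Let $t=\lceil g(O)\rceil$. Monotonicity and subadditivity of $g$ show that $t\le\lambda$, that $O$ is admissible for budget $t$, and that $g(G_t)\le t$. Theorem 1 gives $\alpha f(O)\le f(G_t)+A(t)$. Since $h(O)\ge h(G)$, we have $g(O)=f(O)-h(O)\le U$, and so $A(t)+t/e\le A^*$. Moreover,

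$$h(G)\ge f(G_t)-t\ge\alpha f(O)-A(t)-t=\alpha h(O)-\bigl(A(t)+t/e\bigr)-\alpha\bigl(t-g(O)\bigr).$$

The quantity $\alpha(t-g(O))$ is less than $1$, and it vanishes when $g$ is integer-valued. □

## 5 CONCLUSIONS

The greedy value and its additive error for SCSK-C add up to a sum of marginal gains that satisfies the classical greedy inequality. This proves the guarantee of Padmanabhan et al. [2023] without propagating any errors, and it gives their refinements with the same additive terms. It would be interesting to know whether the truncation in Theorem 2 also shortens the curvature analysis for knapsack constraints.
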